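\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,algorithm,geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bfb}{\mathbf b}
\newcommand{\bfe}{\mathbf e}
\newcommand{\bfr}{\mathbf r}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Lower bounds for UGA]{On Almost All Graphs, Nonnegative Universal Greedy
Sparsification Needs $n^{3/2-o(1)}$ Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The universal greedy approach (UGA) of Lai, Xie and Xu sparsifies a graph by greedily
reducing a Frobenius norm. It was expected to reach spectral error $O(\epsilon)$ in
$n/\epsilon^2$ steps on well-conditioned inputs. We show that the nonnegative UGA fails on
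every very good expander, however ties are broken. Let $G$ be unweighted, with nonzero
Laplacian eigenvalues in $[(1-\eta)D,(1+\eta)D]$, where $D^{-1/2}\le\eta\le1/\log n$. After
$n/\epsilon^2$ steps, some balanced cut keeps only an $O(\epsilon+\eta/\epsilon^2)$ fraction
of its weight. Reaching a small constant error therefore takes $\Omega(n^{3/2})$ steps on the
complete graph and $\Omega(n^{3/2}/\sqrt{\log n})$ steps on almost all graphs. The cause is
that the algorithm visits the vertices in a nearly fixed cyclic order. We also treat the
two-sided UGA, for fixed $\epsilon\in[1/2,1)$. On the complete graph with independent
exponential weights, its approximation factor tends to infinity in probability.
\end{abstract}

\maketitle

\section{Introduction}
A spectral sparsifier is a sparse reweighted subgraph that nearly preserves the Laplacian
quadratic form. Let $G=(V,E,w)$ be a connected graph with $n$ vertices and positive weights.
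For $e=uv$ put $\bfb_e=\bfe_u-\bfe_v$ and $\phi_e=\bfb_e\bfb_e^\top$, so that
$L_G=\sum_ew_e\phi_e$. One looks for a subgraph $H$ with few edges and
\begin{equation}\label{GS}
(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G .
\end{equation}
Batson, Spielman and Srivastava \cite{BSS} proved that $O(n/\epsilon^2)$ edges suffice.

Lai, Xie and Xu \cite{LXX} proposed two inexpensive greedy algorithms for this task. Each step
chooses the edge best correlated with the residual. It then fits two numbers by least squares:
the weight of that edge, and a common factor for all earlier weights. The \emph{nonnegative
UGA} \cite[Algorithm 1]{LXX} works with the isotropic vectors
$\sqrt{w_e}(L_G^+)^{1/2}\bfb_e$ and maximizes the correlation. The \emph{two-sided UGA}
\cite[Algorithm 2]{LXX} works with $L_G$ itself and maximizes the absolute correlation. Both
stop after about $n/\epsilon^2$ steps.

The convergence results of \cite{LXX} concern the Frobenius norm, and their spectral
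consequences need further hypotheses. After Corollary 2.9 of that paper, the authors state the
expectation that the nonnegative UGA has spectral error about $\epsilon$ whenever the vectors
have about equal lengths. In Remark 3.14 they leave a spectral bound for the two-sided UGA as
an open problem, supported by experiments on random graphs. We study both algorithms on these
favorable inputs.

\subsection{Related work}
Spectral sparsification was introduced by Spielman and Teng \cite{ST}. Sampling by effective
resistances gives $O(n\log n/\epsilon^2)$ edges \cite{SS}. For fixed accuracy and polynomially
bounded weights, Li and Vaughn \cite{LV} recently obtained $n\log^{O(1)}n$ edges
deterministically in time $n^{2+o(1)}$. Lower bounds that apply to all sparsifiers, such as
those for the complete graph in \cite{BSS,STr}, are necessarily linear in $n$.

Greedy selection is known to succeed with spectral potentials, such as the barriers of
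\cite{BSS} or the matrix exponential used by Ivanov \cite{Iv}. Ivanov also observes that
dimension-free Carath\'eodory estimates in Schatten norms only yield quadratic bounds. That is a
limitation of a method of proof, and it leaves open how the algorithms behave.

The least squares step of UGA comes from rank-one matrix pursuit \cite{WL}; in approximation
theory it is called free relaxation \cite{Te}. Lower bounds for greedy selection usually rest on
specially built dictionaries, as in \cite{AB,DT}. Fluid limits are a standard tool for greedy
processes \cite{Wo}. K{\i}z{\i}lda\u{g} and Li \cite{KL} use one for a Frobenius-greedy signing
rule, in a model where rotational invariance turns Frobenius bounds into spectral ones. We know
of no earlier superlinear lower bound for UGA on random graphs, or on the complete graph with
arbitrary tie-breaking. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
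\caption{Steps to reach \eqref{GS} on $G(n,1/2)$ with high probability, for a small constant
$\epsilon$.}\label{tab}
\centering\small
\begin{tabular}{|l|l|l|}\hline
Selection rule & Steps & Source\\\hline
Barrier potential & $O(n)$ & \cite{BSS}\\\hline
Random sampling & $O(n\log n)$ & \cite{SS}\\\hline
Exponential potential & $O(n\log n)$ & \cite[Corollary 1.1]{Iv}\\\hline
Nonnegative UGA & $O(n^2)$ & \cite[Theorem 2.8]{LXX}\\\hline
Nonnegative UGA & $\Omega(n^{3/2}/\sqrt{\log n})$ & Corollary~\ref{cor}\\\hline
\end{tabular}
\end{table}

\subsection{Motivation and contribution}
On the complete graph, the correlation of an unused edge with the residual is essentially the
sum of the degree deficits of its endpoints. So UGA joins two vertices of nearly largest
deficit. The least squares step halves both deficits, and the rescaling preserves the order of
all deficits. The vertices therefore form a queue. Two vertices that leave its front together
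return together about $n/2$ steps later. If the vertices are placed on a circle in queue order,
almost all edges are short, and a half-circle is a sparse cut.

We prove that this picture persists on every very good expander. For the graphs described in
the abstract, Theorem~\ref{main} shows that the output of the nonnegative UGA satisfies
\[
\lambda_2(L_H)\le C\Big(\epsilon+\frac{\eta}{\epsilon^2}\Big)\lambda_2(L_G).
\]
The expected factor was $1-O(\epsilon)$. The vectors here have equal lengths up to a factor
$1+O(\eta)$, and exactly equal lengths for $K_n$, so the expectation stated in \cite{LXX} is
false. The same bound holds for the two-sided UGA once its absolute value is removed.

Theorem~\ref{two} treats the two-sided UGA without modification, on the complete graph with
independent exponential weights. For each fixed $\epsilon\in[1/2,1)$ we get
$\lambda_2(L_H)/\lambda_2(L_G)\to0$ in probability. This includes $\epsilon=0.5$ and $0.55$,
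where \cite[Example 4.1]{LXX} reports success in every trial with exponential weights. We do not
settle the two-sided case for $\epsilon<1/2$; see Remark~\ref{rem}.

\subsection{Notation and organization}
Let $\Pi=I-\frac1n\one\one^\top$, and let $L_G^+$ be the pseudoinverse of $L_G$. We write
$\lambda_2$ for the second smallest eigenvalue, $D_u$ for the weighted degree of $u$ in $G$, and
$w_G(U,U^c)$ for the weight of a cut. For a real number $a$ put $a_+=\max(a,0)$. The notation
$a\lesssim b$ means $a\le Cb$ for a constant $C$. Throughout, $h=\lfloor n/2\rfloor$. Statement
numbers from \cite{LXX} refer to its arXiv version.

We call $G$ an \emph{$\eta$-expander} if, after multiplying its weights by a common factor,
\begin{equation}\label{exp}
\|L_G-\Pi\|_2\le\eta\qquad\text{and}\qquad w_e\le\eta^2\quad\text{for all }e\in E.
\end{equation}
The algorithms commute with scaling, so we always assume this normalization. Section~2 proves the
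lower bound for expanders. Section~3 treats the two-sided rule.

\section{The nonnegative UGA algorithm on expanders}
For $S\in\{\Pi,L_G^+\}$, define an inner product on Laplacians by
$\langle A,B\rangle_S=\Tr(SASB)$.

\begin{algorithm}[H]
\caption{The one-sided UGA}\label{alg}
\begin{enumerate}
\item[1:] Set $L_{H_0}=0$. For $t=0,\dots,k-1$ do Steps 2 and 3, then output $H_k$.
\item[2:] Put $R_t=L_G-L_{H_t}$. Choose any $e_t\in E$ that maximizes
$\langle R_t,\phi_e\rangle_S$.
\item[3:] Let $L_{H_{t+1}}$ be the orthogonal projection of $L_G$ onto
$\operatorname{span}\{L_{H_t},\phi_{e_t}\}$ with respect to $\langle\cdot,\cdot\rangle_S$.
\end{enumerate}
\end{algorithm}

If $G$ is unweighted and $S=L_G^+$, conjugation by $S^{1/2}$ turns Algorithm~\ref{alg} into the
nonnegative UGA. If $S=\Pi$, it is the two-sided UGA with the absolute value removed.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $G$ be an $\eta$-expander on
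$n\ge8$ vertices with $\eta\le1/\log n$, and let $k\ge n$. For either $S$ and every run of
Algorithm~\ref{alg}, there is a set $U$ with $n/10\le|U|\le9n/10$ such that
\[
\max\bigg\{\frac{w_{H_k}(U,U^c)}{w_G(U,U^c)},\ \frac{\lambda_2(L_{H_k})}{\lambda_2(L_G)}\bigg\}
\le C\bigg(\sqrt{\frac nk}+\frac{\eta k}{n}\bigg).
\]
\end{theorem}

\begin{corollary}\label{cor}
There is an absolute constant $c>0$ such that, for $G$ as in Theorem~\ref{main}, no iterate $H_k$
with $k\le cn/\eta$ satisfies \eqref{GS} with $\epsilon=c$. For large $n$, the number of steps
needed to reach this accuracy is
\begin{enumerate}
\item[(i)] $\Omega(n^{3/2})$ for $K_n$;
\item[(ii)] $\Omega(n\sqrt{np/\log n})$ for $G(n,p)$ with $np\ge\log^4n$, with probability
$1-o(1)$;
\item[(iii)] $\Omega(n\sqrt D)$ for every nonbipartite Ramanujan graph of degree $D\ge4\log^2n$.
\end{enumerate}
\end{corollary}

Put $d=k/n\ge1$. In Lemmas \ref{update}--\ref{robin} we assume that
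\begin{equation}\label{small}
\eta d\le c_0
\end{equation}
for a sufficiently small absolute constant $c_0$. All implied constants in this section are
absolute and independent of $c_0$.

\subsection{Removing the rescaling}
By \eqref{exp}, $n\eta^2\ge D_u\ge1-1/n-\eta$. Hence $1/n\le2\eta^2$ and $|D_u-1|\le2\eta$. Also
\[
\beta_e:=\langle L_G,\phi_e\rangle_S=2+O(\eta),\quad
\nu_e:=\|\phi_e\|_S^2=4+O(\eta),\quad
\Lambda:=\|L_G\|_S^2=(1+O(\eta))n,
\]
and $\|\cdot\|_S=(1+O(\eta))\|\cdot\|_F$ on Laplacians. Put $\rho_t=\|R_t\|_S^2/\Lambda$. This is
positive for $t\le k$, because $G$ has at least $n/(4\eta^2)>k$ edges.

We first repeat the usual greedy estimate \cite{DT,LXX}. Since $R_t$ is orthogonal to $L_{H_t}$,
we have $\sum_ew_e\langle R_t,\phi_e\rangle_S=\Lambda\rho_t$. Therefore
\begin{equation}\label{decr}
\langle R_t,\phi_{e_t}\rangle_S\ge(2-O(\eta))\rho_t,\qquad
\|R_{t+1}\|_S^2\le\|R_t\|_S^2-\langle R_t,\phi_{e_t}\rangle_S^2/\nu_{e_t}.
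\end{equation}
Thus $\rho_{t+1}\le\rho_t-\rho_t^2/(2n)$, so $1/\rho_{t+1}\ge1/\rho_t+1/(2n)$ and
\begin{equation}\label{rho}
\rho_t\le\frac{2n}{2n+t}.
\end{equation}

We shall collect all rescalings in one number, writing
\begin{equation}\label{rep}
L_{H_t}=\frac{X_t}{\Theta_t},\qquad
X_t=\sum_{i<t}\gamma_i\phi_{e_i}=\sum_ec_e(t)\phi_e,\qquad\Theta_0=\Theta_1=1 .
\end{equation}
Given such a representation, define
\[
q_e=\langle X_t,\phi_e\rangle_S,\quad s_e=\Theta_t\beta_e-q_e,\quad
M_t=\frac{\langle X_t,L_G\rangle_S}{\Lambda},\quad\zeta_t=\Theta_t-M_t=\rho_t\Theta_t .
\]
The algorithm maximizes the \emph{score} $s_e=\Theta_t\langle R_t,\phi_e\rangle_S$. We write
$q_t,s_t$ for the values at $e=e_t$, and omit the time when it is clear.

\begin{lemma}\label{update}
The representation \eqref{rep} holds for $t\le k$. For $t<k$,
\[
\gamma_t=(1+O(\eta))\frac{s_t}4>0,\qquad(2-O(\eta))\zeta_t\le s_t\le\beta_{e_t}\Theta_t,\qquad
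M_{t+1}-M_t=\frac{\gamma_t\beta_{e_t}}{\Lambda},
\]
and $\Theta_{t+1}-\Theta_t=\gamma_tq_t/(\Lambda M_t)$ if $t\ge1$. The quantities $\Theta_t$ and
$q_e$ are nonnegative and nondecreasing in $t$.
\end{lemma}
\begin{proof}
We use induction, starting from $\gamma_0=\beta_{e_0}/\nu_{e_0}$. Since
$\langle\phi_e,\phi_f\rangle_S=(\bfb_e^\top S\bfb_f)^2\ge0$, each $q_e$ is nonnegative and
nondecreasing as long as the $\gamma_i$ are positive. Together with \eqref{decr}, this gives the
bounds on $s_t$. With $\beta=\beta_{e_t}$ and $\nu=\nu_{e_t}$, the lower bound reads
\begin{equation}\label{q}
q_t\le\beta M_t+O(\eta)\zeta_t .
\end{equation}
Let $t\ge1$. We have $\|X_t\|_S^2=\Theta_t\Lambda M_t$. So the normal equations for
$(X_t+\gamma\phi_{e_t})/\Theta'$ to be the projection in Step 3 are
\[
\Theta'\beta=q_t+\gamma\nu,\qquad(\Theta'-\Theta_t)\Lambda M_t=\gamma q_t .
\]
Eliminating $\Theta'$ gives $\gamma\,(\nu-q_t\beta/(\Lambda M_t))=s_t$. By \eqref{rho},
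$\zeta_t/M_t\le2n/t$. Hence \eqref{q} gives $q_t\beta/(\Lambda M_t)=O(\eta)$, and the equations
have the stated solution.
\end{proof}

Let $y_u=\sum_{e\ni u}c_e$. We call $x_u=y_u/D_u$ the \emph{load} of $u$ and $z_u=\Theta-x_u$ its
\emph{deficit}. Step $t$ \emph{serves} the two endpoints of $e_t$.

\begin{lemma}\label{score}
At every time $t\le k$ we have $y_u\le3\Theta$ for all $u$. For every edge $e=uv$,
\begin{equation}\label{sc}
s_e=z_u+z_v-2c_e+O\big(\eta(|z_u|+|z_v|+c_e)+\eta^2\Theta\big).
\end{equation}
\end{lemma}
\begin{proof}
The off-diagonal entries of $L_G-\Pi$ are $O(\eta^2)$, and $L_G^+=\Pi-(L_G-\Pi)+O(\eta^2)$ in
operator norm. So for either $S$ we can write $S\bfb_e=a\bfe_u-a'\bfe_v+\bfr$, where
$a,a'=1+O(\eta)$, $\|\bfr\|_\infty=O(\eta^2)$ and $\|\bfr\|_2=O(\eta)$.

Assume that $\max_uy_u\le3\Theta$ at time $t$. The matrix $B=\Theta L_G-X$ has diagonal entries
$D_uz_u$ and off-diagonal entries $c_{uv}-\Theta w_{uv}$. Its absolute row sums, and hence its
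norm, are $O(\Theta)$. In $s_e=(S\bfb_e)^\top B(S\bfb_e)$ the terms containing $\bfr$ are
therefore $O(\eta^2\Theta)$. This proves \eqref{sc} at time $t$.

For $e_t=uv$ we have $s_t>0$ and $z_v\le\Theta$. So \eqref{sc} gives $z_u\ge-(1+O(\eta))\Theta$,
that is, $y_u\le(2+O(\eta))\Theta$. The same holds for $v$. Since
$\gamma_t\le(1/2+O(\eta))\Theta$, the assumption holds at time $t+1$.
\end{proof}

Put $\kappa=\Theta_k/d$. The next lemma shows that no step adds much less weight than $\kappa$.

\begin{lemma}\label{scale}
For $t\le k$,
\[
\|R_t\|_F^2\gtrsim\frac n{1+t/n},\qquad\Theta_t\lesssim1+\frac tn,\qquad\zeta_t\gtrsim\kappa .
\]
Moreover, $\gamma_t\gtrsim\kappa$ for $t<k$, each vertex is served $O(d)$ times, and
$\Theta_k\gtrsim\sqrt d$.
\end{lemma}
\begin{proof}
If $H_t$ has total weight at most $n/4$, then $\Tr R_t\ge n/3$ and $\|R_t\|_F^2\ge n/9$.
Otherwise the entries of $R_t$ at the edges of $H_t$ sum to at least $n/4-t\eta^2\ge n/5$, so
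$\|R_t\|_F^2\ge n^2/(25t)$. This proves the first bound, and it gives
$\zeta_t\gtrsim\Theta_t/(1+t/n)$.

For $t\ge1$, Lemma~\ref{update}, \eqref{q} and \eqref{rho} give
\[
\zeta_{t+1}-\zeta_t=(M_{t+1}-M_t)\Big(\frac{q_t}{\beta_{e_t}M_t}-1\Big)
\le O(\eta)\,\zeta_t\,\frac{\Theta_t}{nM_t}\le O(\eta)\Big(\frac1t+\frac1n\Big)\zeta_t .
\]
Now $\eta(\log k+d)=O(1)$ and $\zeta_1\le\zeta_0=1$. Hence $\zeta_k\lesssim\zeta_t\lesssim1$ for
all $t\le k$. The bounds on $\Theta_t$, $\zeta_t$ and $\gamma_t$ follow. Since $y_u\le3\Theta_k$,
each vertex is served $O(\Theta_k/\kappa)=O(d)$ times.

Every edge of $H_k$ has $c_e\gtrsim\kappa$, while $\Theta_kw_e\le\eta^2d\kappa\le c_0^2\kappa$.
Also $\gamma_t\gtrsim\zeta_t\gtrsim1$ for $t<n$. Thus
\[
n\zeta_k\Theta_k\gtrsim\|\Theta_kL_G-X_k\|_F^2\gtrsim\sum_ec_e(k)^2
\ge\sum_{t<n}\gamma_t^2\gtrsim n .
\]
It follows that $\gamma_t\gtrsim\zeta_k\gtrsim1/\Theta_k$ for all $t<k$. Therefore
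$\Theta_k\ge M_k\gtrsim d/\Theta_k$.
\end{proof}

Note that the last error term in \eqref{sc} satisfies $\eta^2\Theta\le\eta\kappa$.

\subsection{The front of the queue}
Let $\ell=\lceil4\eta n\rceil$, and let $F_t$ be the $\ell$-th smallest load at time $t$. Put
\[
Z_t=\Theta_t-F_t,\qquad Y_t=F_t+\tfrac12Z_t=\tfrac12(F_t+\Theta_t).
\]
Both $F_t$ and $Y_t$ are nondecreasing. An ideal step moves two loads from $F_t$ to $Y_t$. A
vertex can fall behind the front if it has no suitable neighbor there, so we only control the
deviation on average. Define
\[
g_t=\sum_{u\in e_t}(F_t-x_u(t))_+,\qquad\omega_t=\min(g_t,\gamma_t)+\eta\gamma_t .
\]
Call step $t$ \emph{regular} if $g_t\le\gamma_t$. An irregular step has
$\omega_t\ge\gamma_t\gtrsim\kappa$.

\begin{lemma}\label{front}
We have $Z_t\gtrsim\kappa$ for $t\le k$. For $t<k$ we have $s_t\ge(2-O(\eta))Z_t$ and
$\gamma_t=Z_t/2+O(\omega_t)$. If step $t$ is regular and $u\in e_t$, then
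\begin{equation}\label{move}
x_u(t)=F_t+O(\omega_t),\qquad x_u(t+1)=Y_t+O(\omega_t).
\end{equation}
Finally, $\sum_{t<k}\omega_t\lesssim\eta n\Theta_k$.
\end{lemma}
\begin{proof}
By \eqref{sc}, $s_{uv}\le(1+O(\eta))((z_u)_++(z_v)_+)+O(\eta\kappa)$. Fewer than $\ell$ deficits
exceed $Z$, and none exceeds $\Theta$. Since $\Lambda\zeta=\sum_ew_es_e$, we get
$\zeta\le(1+O(\eta))Z_++O(\eta d\kappa)$. By \eqref{small} and Lemma~\ref{scale},
$Z\gtrsim\kappa$.

Let $W$ consist of $\ell$ vertices of smallest load, and let $w(W)$ be the weight of the edges of
$G$ inside $W$. By \eqref{exp},
\[
2w(W)=\sum_{u\in W}D_u-\one_W^\top L_G\one_W\ge\ell(\ell/n-3\eta)\ge\eta\ell .
\]
At most $O(d\ell)$ of these edges have been used, and their weight in $G$ is
$O(d\ell\eta^2)=O(c_0\eta\ell)$. So $W$ contains an edge with $c_e=0$. Both its deficits are at
least $Z$, and hence $s_t\ge(2-O(\eta))Z$. In particular $Z\lesssim\gamma_t$.

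Put $g'=\sum_{u\in e_t}(x_u-F)_+$. By \eqref{sc},
\[
s_t=2Z+g_t-g'-2c_{e_t}+O\big(\eta(Z+g_t+g'+c_{e_t})\big).
\]
Comparison with the lower bound on $s_t$ gives $g'+c_{e_t}\lesssim g_t+\eta Z$, and then
$|s_t-2Z|\lesssim g_t+\eta Z$. For a regular step, this proves \eqref{move} and the formula for
$\gamma_t$. For an irregular step the formula holds because $Z\lesssim\gamma_t\le\omega_t$.

Consider the potential $P_t=\sum_u(F_t-x_u(t))_+$, with $P_0=0$. Raising the two loads in step
$t$ lowers it by at least $\frac12\min(g_t,\gamma_t)$. Then replacing $F_t$ by $F_{t+1}$ raises
it by at most $\ell(F_{t+1}-F_t)$. Hence
$\sum_t\min(g_t,\gamma_t)\le2\ell F_k\le2\ell\Theta_k$. Also
$\sum_t\gamma_t=\frac12\sum_uy_u(k)\le\frac32n\Theta_k$.
\end{proof}

The next lemma says that, on average, the front takes $h$ steps to reach the level $Y_t$.

\begin{lemma}\label{shift}
$\displaystyle\sum_{0\le t<k-h}|F_{t+h}-Y_t|\lesssim\eta n\Theta_k$.
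\end{lemma}
\begin{proof}
For $\xi\ge0$ let
\[
N(\xi)=\#\{t<k:F_t\le\xi<Y_t\},\qquad N_0(\xi)=\tfrac12\#\{u:x_u(k)>\xi\}.
\]
A load crosses each level at most once. So $2N_0(\xi)$ is the number of intervals
$[x_u(t),x_u(t+1))$, with $t<k$ and $u\in e_t$, that contain $\xi$. Each such interval differs
from $[F_t,Y_t)$ by a set of measure $O(\omega_t)$. For a regular step this is \eqref{move}. For
an irregular step both intervals have length $O(\gamma_t)=O(\omega_t)$. Thus
$\int_0^\infty|N-N_0|\lesssim\eta n\Theta_k$.

Fix $\xi$, and put $a=\#\{t<k:F_t\le\xi\}$ and $b=\#\{t<k:Y_t\le\xi\}$, so that $N=a-b$. If
$F_{t+h}\le\xi<Y_t$, then $b\le t<a-h$. There are at most $(N-h)_+$ such $t$. If
$Y_t\le\xi<F_{t+h}$, then $a-h\le t<b$ and $\xi<F_k$. There are at most $(h-N)_+$ such $t$. Now
$N_0\le h+1$ everywhere, and $N_0\ge h-\ell$ when $\xi<F_k$. So at most $|N-N_0|+\ell$ indices
$t<k-h$ are of either kind. Integrate over $0\le\xi\le\Theta_k$.
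\end{proof}

\subsection{The cyclic order}
To pass from levels to times, we need a lower bound on the speed of $Y_t$.

\begin{lemma}\label{speed}
There is an absolute constant $C_0$ such that $Y_{t+1}-Y_t\gtrsim\kappa/n$ for $C_0n\le t<k$.
\end{lemma}
\begin{proof}
For $i\ge n$ we have $M_i\ge\Theta_i/3$, so $\Theta_{i+1}/\Theta_i=1+O(1/n)$. Hence there is an
absolute $c_1\in(0,1)$ such that $\Theta_t\le1.1\Theta_i$ whenever $t\ge2n$ and
$t-c_1n\le i\le t$.

Suppose that $s_t>\Theta_t$. Then $q_t\le1.1\Theta_t$. Since $q_{e_t}$ is nondecreasing in time,
the edge $e_t$ had score at least $(1.9-1.21)\Theta_i\ge\Theta_i/2$ at each such time $i$. By
\eqref{decr}, each of these steps lowered $\|R\|_S^2$ by at least $1/20$. So
$\Lambda\rho_{t-n}\ge c_1n/20$. This contradicts \eqref{rho} if $t\ge C_0n$ and $C_0$ is large.

Thus $s_t\le\Theta_t$ and $q_t\ge\Theta_t/2\ge M_t/2$. Lemmas \ref{update} and \ref{scale} now
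give $2(Y_{t+1}-Y_t)\ge\Theta_{t+1}-\Theta_t\gtrsim\kappa/n$.
\end{proof}

Let $t_0=\lceil(C_0+1)n\rceil$. For each vertex $u$ put
\[
\Delta_u=\sum\min(|t'-t-h|,n),
\]
where the sum is over consecutive services $t_0\le t<t'<k$ of $u$.

\begin{lemma}\label{robin}
$\sum_u\Delta_u\lesssim\eta dn^2$.
\end{lemma}
\begin{proof}
Let $t<t'$ be consecutive services of $u$ with $t'\ge h$. If both steps are regular, then
$x_u(t+1)=x_u(t')$ and \eqref{move} give
\begin{equation}\label{pair}
|Y_t-Y_{t'-h}|\lesssim\omega_t+\omega_{t'}+|F_{t'}-Y_{t'-h}| .
\end{equation}
If also $t\ge t_0$, Lemma~\ref{speed} yields
\[
\min(|t'-t-h|,n)\lesssim\frac n\kappa\big(\omega_t+\omega_{t'}+|F_{t'}-Y_{t'-h}|\big).
\]
This remains true if either step is irregular, since then $\omega_t+\omega_{t'}\gtrsim\kappa$.
Each step occurs at most twice as $t$ and at most twice as $t'$. By Lemmas \ref{front} and
\ref{shift}, the total is $O((n/\kappa)\eta n\Theta_k)=O(\eta dn^2)$.
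\end{proof}

\subsection{A sparse cut}
\begin{proof}[Proof of Theorem~\ref{main}]
Every $U$ with $n/10\le|U|\le9n/10$ has $w_G(U,U^c)\gtrsim n$, and $\lambda_2(L_G)\ge1/2$. So it
suffices to find such a set with
\begin{equation}\label{goal}
w_{H_k}(U,U^c)\lesssim(d^{-1/2}+\eta d)\,n .
\end{equation}
The eigenvalue bound then follows from the test vector $\Pi\one_U$.

Since $L_{H_k}$ is a projection of $L_G$, its Frobenius norm is $O(\sqrt n)$ and its trace is
$O(n)$. A random bisection therefore has expected weight $O(n)$. This proves \eqref{goal} if
$\eta d>c_0$ or $d<C_0+3$. Assume from now on that \eqref{small} holds and $d\ge C_0+3$.

If $t$ is the first service of $u$ in $[t_0,k)$, define the \emph{phase} $\theta(u)\in[0,h)$ as
$t-t_0$ modulo $h$. If there is no such service, put $\theta(u)=0$. For $t\ge t_0$ and $e_t=uv$,
the residue of $t-t_0$ is within cyclic distance $\Delta_u$ of $\theta(u)$ and within $\Delta_v$
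of $\theta(v)$. So the two phases are within $\Delta_u+\Delta_v$ of each other.

Each repeated service of a vertex within $[t_0,t_0+h/2)$ contributes at least $h/2$ to
$\sum_u\Delta_u$. By Lemma~\ref{robin} there are $O(c_0n)$ of these. Hence each of the intervals
$[0,h/8)$ and $[3h/8,h/2)$ contains the phases of at least $h/4-2-O(c_0n)\ge n/10$ vertices.
Here we used that $n\ge1/(2c_0^2)$ is large.

Choose $a$ uniformly from $[h/8,3h/8]$ and let $U=\{u:a\le\theta(u)<a+h/2\}$. Then
$n/10\le|U|\le9n/10$. Two phases at cyclic distance $\delta$ are separated with probability at
most $8\delta/h$. By Lemmas \ref{score}, \ref{scale} and \ref{robin},
\[
\Theta_k\,\mathbb E\,w_{H_k}(U,U^c)\le\sum_{t<t_0}\gamma_t+\frac8h\sum_uy_u(k)\Delta_u
\lesssim n+\eta dn\Theta_k .
\]
Since $\Theta_k\gtrsim\sqrt d$, some choice of $a$ gives \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
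We may assume $C\ge1$. Let $d_1=(4C)^2$, let $c$ be small, and let $k\le cn/\eta$. If $k<n/2$,
then $H_k$ has an isolated vertex. If $k\ge d_1n$, then some cut loses half its weight by
Theorem~\ref{main}. In the remaining range $\eta\le2c$. Lemma~\ref{scale}, applied with
$\max(k,n)$ steps, gives $\|R_k\|_2^2\ge\|R_k\|_F^2/n\gtrsim1/d_1$. But \eqref{GS} would give
$\|R_k\|_2\le2c$.

For (i) take $\eta=n^{-1/2}$, and for (iii) take $\eta=2/\sqrt D$. For (ii) we use the matrix
Bernstein inequality \cite[Theorem 1.4]{Tr}. It states that independent centered symmetric
$n\times n$ matrices with $\|A_i\|_2\le b$ and $\|\sum_i\mathbb EA_i^2\|_2\le\sigma^2$ satisfy
\begin{equation}\label{bern}
\mathbb P\Big(\Big\|\sum_iA_i\Big\|_2\ge r\Big)\le2n\exp\Big(-\frac{r^2/2}{\sigma^2+br/3}\Big).
\end{equation}
Apply it to $(\mathbf 1_{e\in E}-p)\phi_e$ with $b=2$ and $\sigma^2=2np$. With probability
$1-o(1)$, the graph with weights $1/(np)$ satisfies \eqref{exp} with
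$\eta=O(\sqrt{\log n/(np)})$.
\end{proof}

\section{The two-sided UGA algorithm on random weights}
In this section $S=\Pi$. The two-sided UGA is Algorithm~\ref{alg} with
$|\langle R_t,\phi_e\rangle_S|$ maximized in Step 2.

\begin{theorem}\label{two}
Let $G$ be the complete graph with independent, identically distributed exponential weights. Fix
$\epsilon\in(0,1)$ and let $k=\lceil n/\epsilon^2\rceil$.
\begin{enumerate}
\item[(a)] For Algorithm~\ref{alg} with $S=\Pi$, we have $\lambda_2(L_{H_k})/\lambda_2(L_G)\to0$
in probability.
\item[(b)] If $\epsilon\ge1/2$, then with probability $1-o(1)$ the first $k$ steps of the
two-sided UGA form a run of Algorithm~\ref{alg}. So the conclusion of {\rm(a)} holds for it too.
\end{enumerate}
\end{theorem}

Since $\Tr L_{H_k}\gtrsim\Tr L_G$ by \eqref{rho}, the best ratio $b/a$ with
$aL_G\preceq L_{H_k}\preceq bL_G$ tends to infinity in probability in both cases.

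Normalize the weights to have mean $1/n$. We use only two properties of $G$, each of which holds
with probability $1-o(1)$:
\begin{enumerate}
\item[(P1)] $G$ is complete and satisfies \eqref{exp} with $\eta=O(\sqrt{\log n/n})$;
\item[(P2)] every interval of length $3n^{-2/3}$ contains at most $n^{0.99}$ of the degrees $D_u$.
\end{enumerate}
For (P1), truncate the weights at $3\log n/n$ and apply \eqref{bern}. With probability at least
$1-1/n$ the truncation changes nothing. For (P2), note that $D_u-D_v$ is a difference of two
independent gamma variables and has density $O(\sqrt n)$. So the expected number of pairs with
$|D_u-D_v|\le3n^{-2/3}$ is $O(n^{11/6})$, and Markov's inequality applies.

Fix a sequence of graphs with (P1) and (P2), and on each a run of Algorithm~\ref{alg} of length
$k+2n$. It suffices to prove each claim along a subsequence of every subsequence, so we pass to
subsequences freely. Constants may now depend on $\epsilon$. By Section~2, $\Theta_t=O(1)$,
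$\gamma_t\gtrsim1$, each vertex is served $O(1)$ times, and $\sum_t\omega_t=o(n)$. The scores are
\begin{equation}\label{exact}
s_{uv}=(\Theta D_u-y_u)+(\Theta D_v-y_v)-2c_{uv}+2\Theta w_{uv}=z_u+z_v-2c_{uv}+o(1).
\end{equation}

\subsection{The limiting equations}
The first $h$ steps form a matching and keep $\Theta=1$. Indeed, by induction, an edge with two
unserved endpoints has $q_e=0$ and score $2+o(1)$, while any other edge has score at most
$3/2+o(1)$. A matching edge $uv$ receives the weight
\begin{equation}\label{first}
\gamma=(D_u+D_v+2w_{uv})/4=1/2+o(1).
\end{equation}

Use the time $\tau=t/h\in[0,T]$, where $T=2/\epsilon^2+3$. By Lemma~\ref{update}, $\Theta_t$ and
$M_t$ are uniformly Lipschitz in $\tau$. Along a subsequence they converge uniformly to functions
$\Theta(\tau)$ and $M(\tau)$. By Helly's selection theorem, we may also assume that $F_t$
converges to a nondecreasing right-continuous function $F(\tau)$ at its points of continuity. Put
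$Z=\Theta-F$ and $\gamma=Z/2$.

Lemma~\ref{front} gives $\gamma_t=Z_t/2+O(\omega_t)$, and hence $q_t=2F_t+O(\omega_t)+o(1)$. By
Lemmas \ref{update} and \ref{shift},
\begin{equation}\label{ode}
M'=\gamma,\qquad\Theta'=\gamma F/M,\qquad F(\tau+1)=F(\tau)+\gamma(\tau).
\end{equation}
The first two equations hold almost everywhere. The third holds for all $\tau<T-1$ by right
continuity. On $[0,1)$ we have $F=0$, $\Theta=1$ and $M=\tau/2$. Since
$F(\tau+1)=(F(\tau)+\Theta(\tau))/2$, we have $F=1/2$ on $[1,2)$, and $F$ is Lipschitz between
consecutive integers. Its jump $J(\tau)$ equals $2^{-\tau}$ at positive integers and is zero
elsewhere.

\begin{lemma}\label{fluid}
On $[0,T-1)$ we have $Z\le1$, and $\Theta'\ge\frac14\tau^{-1/4}$ for almost every
$\tau\in[1,T-1)$. Also $Z\ge1/2$ on $[0,2)$ and $Z(2)\ge0.42$. If $\epsilon=1/2$, then
$Z\ge0.36$ on $[0,8]$.
\end{lemma}
\begin{proof}
By \eqref{ode}, $M(\tau)=\int_\tau^{\tau+1}F$. Put $m=M-F$ and $\zeta=\Theta-M$. Then
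$0\le m\le\gamma$ and $Z=\zeta+m$, so $Z\le2\zeta$. Moreover $\zeta'=-\gamma m/M\le0$ and
$\zeta(1)=1/2$. This proves $Z\le1$. On $[1,2)$ we have $Z=\Theta-1/2\ge1/2$.

Let $Q=\int_\tau^{\tau+1}F^2-M^2\ge0$ and $\Psi=\int_0^\tau\gamma\zeta$. From \eqref{ode},
$Q'=\gamma(\gamma-2m)$ and $(\zeta M)'=2\gamma(\gamma-m)$. Integrating from $0$ gives two
identities,
\[
\zeta M=Q+\int_0^\tau\gamma^2,\qquad3\zeta M=2Q+2\Psi .
\]
The first and the Cauchy--Schwarz inequality give $M\le\tau\zeta$. The second gives
$\Psi'/\Psi\ge\frac23M'/M$. Since $\Psi(1)=3/8$ and $M(1)=1/2$, for $\tau\ge1$ we obtain
\[
\zeta\ge\frac{2\Psi}{3M}\ge\frac12(2M)^{-1/3}\ge\frac12(2\tau\zeta)^{-1/3},
\qquad\text{that is,}\qquad\zeta\ge\frac12\tau^{-1/4}.
\]
In particular $Z(2)\ge0.42$. For $\tau\ge1$ we have $F\ge1/2\ge\zeta$, so
\[
\Theta'=\frac{(\zeta+m)(M-m)}{2M}=\frac\zeta2+\frac{m(F-\zeta)}{2M}\ge\frac14\tau^{-1/4}.
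\]

Now let $\epsilon=1/2$. Then $\Theta'\ge0.148$ on $[1,8]$. From
$F'(\tau+1)=(F'(\tau)+\Theta'(\tau))/2$ we get $F'\ge0.148(1-2^{1-j})$ on $(j,j+1)$ for
$1\le j\le8$. Hence
\[
m(\tau)=\int_0^1(F(\tau+r)-F(\tau))\,dr\ge0.074\,(1-2^{1-j})\qquad\text{for }j\le\tau\le8 .
\]
So $Z=\zeta+m$ is at least $0.379$ on $[1,3]$, at least $0.353+0.055$ on $[3,4]$, and at least
$0.297+0.064$ on $[4,8]$.
\end{proof}

\subsection{Absence of negative steps}
To compare the two rules we need a bound on every score, so average estimates do not suffice.
Here we use that $G$ is complete.

\begin{lemma}\label{sup}
Let $t=t(n)<k$ satisfy $t/h\to\tau$, and put $z^*=\max_uz_u(t)$. Then $Z_t\ge Z(\tau)-o(1)$ and
$z^*\le Z(\tau)+J(\tau)+o(1)\le1+o(1)$. Each $v\in e_t$ satisfies
\begin{equation}\label{linf}
z_v(t)-2c_{e_t}(t)\ge Z(\tau)-o(1),\qquad z_v(t+1)\ge\tfrac12Z(\tau)-\tfrac14J(\tau)-o(1).
\end{equation}
\end{lemma}
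\begin{proof}
The bound on $Z_t$ follows from monotonicity and the right continuity of $F$. At any time $i$, a
vertex of largest deficit has an unused edge to one of the $\ell$ vertices of smallest load. By
\eqref{exact},
\begin{equation}\label{top}
s_i\ge\max_uz_u(i)+Z_i-o(1).
\end{equation}

The number $Z(\tau)+J(\tau)$ equals $1$ for $\tau\le1$, and the bound on $z^*$ is then trivial.
For $\tau>1$ it equals $\Theta(\tau)-F(\tau-)\le1$. Suppose that $x_u(t)\le F(\tau-)-2\delta$ for
some vertex $u$ and a fixed $\delta>0$. Then $F_i-x_u(i)\ge\delta$ during $\Omega(n)$ steps
$i<t$. By \eqref{top}, each of them has $\gamma_i-Z_i/2\ge\delta/4-o(1)$, so
$\omega_i\gtrsim\delta$. This contradicts $\sum_i\omega_i=o(n)$ and proves the bound on $z^*$.

Finally, $s_t\le z^*+z_v-2c_{e_t}+o(1)$. With \eqref{top}, this gives the first part of
\eqref{linf}. It also gives $z_v(t+1)\ge z_v-(z^*+z_v)/4-o(1)$, and the second part follows.
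\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}(b)]
It is enough to take $\epsilon=1/2$. We show that for large $n$, every score at every time $t<k$
exceeds $-s_t$. Since the run is arbitrary, induction on $t$ then shows that every two-sided run
is a one-sided run. If the assertion fails infinitely often, we may assume that it fails at times
$t$ with $t/h\to\tau\in[0,8]$.

\emph{Edge weights.} By Lemmas \ref{front}, \ref{fluid} and \ref{sup}, every step before $k$ adds
a weight between $0.18-o(1)$ and $1/2+o(1)$. Suppose that an edge $e$ is chosen a second time, at
limiting time $\tau'$. By \eqref{linf}, $0.36-o(1)\le2c_e\le J(\tau')+o(1)$, so $\tau'=1$. An
endpoint $v$ then has $z_v\le1-c_e+o(1)$, and \eqref{linf} gives $3c_e\le1/2+o(1)$. This is a
contradiction. Hence no edge is repeated, and $c_e\le1/2+o(1)$ for all $e$.

\emph{Deficits.} By Lemma~\ref{fluid}, $\frac12Z-\frac14J$ equals $1/8$ at time $1$. It is at
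least $0.21-1/16$ at time $2$, and at least $0.18-1/32$ at every other time in $[0,8]$. The last
two numbers exceed $0.147$. Between services, a deficit grows by the increase of $\Theta$, and
$\Theta(2)-\Theta(1)\ge0.2$. Apply \eqref{linf} to the last service of a vertex of smallest
deficit at time $t$, noting that unserved vertices have deficit at least $1$. We find that all
deficits are at least $1/8-o(1)$, and at least $0.147-o(1)$ if $\tau\ge2$.

\emph{Scores.} If $\tau<2$, then \eqref{exact} shows that every score is at least $-3/4-o(1)$,
while $s_t\ge2Z(\tau)-o(1)\ge1-o(1)$. If $\tau\ge2$, every score is at least $-0.706-o(1)$, while
$s_t\ge0.72-o(1)$. In both cases the assertion holds at time $t$.
\end{proof}

\subsection{A cut of vanishing weight}
The proof of Theorem~\ref{main} allowed all early edges to cross the cut. For random weights they
also respect the cyclic order, because the first two rounds both follow the order of the degrees.

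\begin{lemma}\label{phase}
All but $o(n)$ vertices receive their second service during $[h,2h)$. For all but $o(n)$ edges of
the initial matching, the second services of the two endpoints are $o(n)$ steps apart.
\end{lemma}
\begin{proof}
At a step $t<h$, let $D'\ge D''$ be the two largest degrees of unserved vertices. By
\eqref{exact}, the chosen edge $uv$ has $D_u+D_v\ge D'+D''-2\eta^2$. If $|D_u-D_v|>n^{-3/4}$, it
follows that $D'-D''>n^{-3/4}/2$ and that the vertex of degree $D'$ is served. The largest
unserved degree then drops by at least $n^{-3/4}/2$. This happens $O(\eta n^{3/4})=o(n)$ times.
Call the endpoints of the other matching edges \emph{typical}. By \eqref{first}, a typical vertex
that has been served exactly once satisfies
\begin{equation}\label{typ}
\Theta D_u-y_u=(\Theta-\tfrac12)D_u+O(n^{-3/4}).
\end{equation}

Since $F=1/2$ on $[1,2)$, \eqref{move} shows that all but $o(n)$ steps in $[h,2h)$ serve two
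vertices of load $1/2+o(1)$. A typical vertex that has been served twice has load
$1/2+\Omega(1)$, and the other vertices receive $o(n)$ services in total. So all but $o(n)$ of
the $2h$ services in $[h,2h)$ are second services of typical vertices. This proves the first
claim.

Let $a,b$ be typical vertices, each served exactly once so far, and suppose that the edge $av$ is
chosen. Compare it with $bv$, using \eqref{exact} and \eqref{typ}. This gives
\begin{equation}\label{order}
D_b\le D_a+n^{-2/3},\qquad\text{unless }b=v\text{ or }c_{bv}>0 .
\end{equation}
Now let $u,u'$ be typical partners in the matching, with second services $t\le t'<2h$. We count
the typical vertices $a$ whose second service lies strictly between $t$ and $t'$. Only $O(1)$ of
them have $D_a>D_u+n^{-2/3}$, by \eqref{order} at step $t$. If $D_a<D_{u'}-n^{-2/3}$, then
\eqref{order} with $b=u'$ shows that $a$ was joined to $u$ or $u'$. There are $O(1)$ such
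vertices too. By (P2), the rest number $o(n)$. In view of the previous paragraph, $t'-t=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}(a)]
Let the phase of $u$ be the time, modulo $h$, of its first service in $[h,k)$, or $0$ if there is
none. By Lemma~\ref{phase}, every half-circle contains the phases of $n/2+o(n)$ vertices. Also,
all but $o(n)$ matching edges join phases at cyclic distance $o(n)$.

Consider all pairs $h\le t<t'<k$ of consecutive services of a vertex. Only $o(n)$ pairs involve
an irregular step. For the others, $|\Theta_t-\Theta_{t'-h}|\le2|Y_t-Y_{t'-h}|$, and these
numbers sum to $o(n)$ by \eqref{pair} and Lemmas \ref{front} and \ref{shift}. The limit $\Theta$
is constant on $[0,1]$ and strictly increasing on $[1,T-1)$. So for each fixed $\delta>0$, only
$o(n)$ pairs have both $t\ge(1+\delta)h$ and $|t'-t-h|\ge\delta h$. Letting $\delta\to0$ slowly,
we get $t'-t=h+o(n)$ for all but $o(n)$ pairs.

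Each vertex is served $O(1)$ times. Hence all but $o(n)$ edges of $H_k$ join phases at cyclic
distance $o(n)$. There are $O(n)$ edges, each of weight $O(1)$. A random half-circle therefore
defines a cut of expected weight $o(n)$, with $n/2+o(n)$ vertices on each side. Thus
$\lambda_2(L_{H_k})=o(1)$, whereas $\lambda_2(L_G)=1+o(1)$.
\end{proof}

\begin{remark}\label{rem}
\normalfont
Theorem~\ref{two} is asymptotic, so it does not conflict with any experiment of fixed size. The
restriction $\epsilon\ge1/2$ is used only to exclude negative steps. Theorem~\ref{main} applies
to the two-sided UGA for as long as it takes no such step. After a negative step the loads are no
longer monotone, and our argument does not apply. Whether the two-sided UGA has error
$O(\epsilon)$ on random graphs for sufficiently small $\epsilon$ is not decided here. We also do
not know whether the order $n/\eta$ in Corollary~\ref{cor} is sharp.
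\end{remark}

\end{document}
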